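# Maxmin-fair matching with a public seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there are too few jobs for all applicants, the maxmin-fair (egalitarian) distribution over matchings is the natural standard of individual fairness. It is truthful in expectation, but a user who knows the random seed may gain by lying. We ask how fair a mechanism can be if it must be truthful for every value of the seed, that is, *universally truthful*. We consider bipartite instances in which only the $n$ users report preferences. The standard universally truthful mechanism, random priority, can give a user only a $\Theta(1/\sqrt n)$ fraction of her maxmin-fair probability.

Our main result is a universally truthful mechanism that gives **every** user an $\Omega(1/\log^2 n)$ fraction of her maxmin-fair probability. It runs in near-linear time, but need not return a maximum matching. It also accepts ranked preferences, and for strict rankings it approximates the probabilistic serial assignment within the same factor, for every user and every rank.

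We also show that exact maxmin-fairness is incompatible with universal truthfulness. Among universally truthful mechanisms in which, for each seed, a new applicant never helps another user, the best factor is $\Theta(\sqrt n)$. This last bound is one end of a trade-off between fairness and stability, which we determine up to polylogarithmic factors.

## 1 Introduction

A matching algorithm that cannot satisfy everybody has to decide who is left out. García-Soriano and Bonchi [8] argue that this decision should be made by a *maxmin-fair* lottery, and they show how to compute one efficiently. On bipartite graphs this lottery is the egalitarian solution of Bogomolnaia and Moulin [6], so no user can raise her probability of getting a suitable job by misreporting which jobs suit her. For transparency, [8] proposes to publish the distribution and then draw from it in public.

The incentive guarantee holds only on average over the draw. It gives no protection if the seed is leaked, predicted, or announced before the applications are in. It also allows an unmatched user to rerun the algorithm on the published seed and discover that a lie would have won her a job. A mechanism is free of these defects exactly when it is *universally truthful*, meaning that it is a lottery over deterministic truthful mechanisms. We study how much individual fairness survives this requirement.

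**Public seeds and priority orders.** The usual universally truthful mechanism is *random priority*. It scans the users in random order and accepts each one who can be matched together with those already accepted. In the experiments of [8] its Nash welfare is close to that of the maxmin-fair lottery. For a single individual it can be far worse.

*Example 1 (A hub).* There are $s$ pairs of users. Both members of pair $i$ accept the job $a_i$ and a common job $z$. One more user $u$ accepts only $z$. The maxmin-fair distribution matches everybody with probability $(s+1)/(2s+1)>1/2$. Under random priority, $u$ loses whenever both members of some pair precede her. She is therefore matched with probability at most $\int_0^1(1-t^2)^s\,dt<1/\sqrt s$.

The difficulty is not peculiar to priority orders.

*Example 2 (Blind coordination).* A deterministic truthful mechanism must decide whether to offer $z$ to a user without looking at her report (Lemma 3). In Example 1, a pair whose members are both offered $z$ must be matched in full, which uses up $z$. So this can happen to at most one pair. If offers are made independently with probability $p$, this forces $p=O(1/\sqrt s)$. To do better, the mechanism must keep partners from receiving offers together, although it cannot use a user's own report to find out who her partner is.

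We show that this coordination is possible in every bipartite graph, at a polylogarithmic cost.

**Overview of our contributions.** Call a mechanism *$\alpha$-fair* if, on every bipartite graph, it matches each user with at least $1/\alpha$ times her maxmin-fair probability.

- With at least ten users and eight jobs, no universally truthful mechanism is $1$-fair (Theorem 1). The same example shows that the randomized mechanism of Halpern et al. [10] is not universally truthful, a question left open in [4].
- Our main contribution is a universally truthful $O(\log^2 n)$-fair mechanism that runs in near-linear time (Theorem 2). It allows rankings with ties, and it approximates all *ordinally fair* assignments at once. These include the maxmin-fair assignment and, for strict rankings, the probabilistic serial assignment. To our knowledge, no universally truthful mechanism with a factor $o(\sqrt n)$ was known.
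- Given at least $n$ jobs, any universally truthful $\alpha$-fair mechanism must reverse some user's outcome $\Omega(n/\alpha^2)-1$ times in expectation along some sequence of arrivals. This is tight up to polylogarithmic factors (Theorem 3). It follows that random priority is optimal, up to a constant factor, among universally truthful mechanisms that are population-monotone for every seed (Corollary 1).
- The mechanism of Theorem 2 may leave jobs unfilled. A variant returns a maximum matching with probability at least $1-\varepsilon$ and is $O(\varepsilon^{-1}\log^2 n)$-fair (Corollary 2).

## 2 Problem definition

Let $U=\{0,\dots,n-1\}$ be the set of users, where $n\ge2$, and let $R$ be a finite, linearly ordered set of jobs. User $u$ has a set $\Gamma(u)\subseteq R$ of *acceptable* jobs, ranked by a weak order $\succeq_u$. She prefers any acceptable job to being unmatched, and being unmatched to any other job. She is *absent* if $\Gamma(u)=\emptyset$.

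A *profile* lists the preferences of all users, and $E=\{(u,v):v\in\Gamma(u)\}$ is its edge set. A profile is *dichotomous* if every user is indifferent among her acceptable jobs. Such a profile is simply a bipartite graph, as in [8].

A *fractional matching* is a vector $x\ge0$ supported on $E$ whose sum at each user and at each job is at most $1$. By the Birkhoff–von Neumann theorem, these are exactly the vectors of edge probabilities of distributions over matchings. For such a distribution $D$, let $D[u]$ be the probability that $u$ is matched.

**Definition 1 (Maxmin-fairness [8]).** A distribution $F$ over the matchings of a bipartite graph is *maxmin-fair* if, whenever a distribution $D$ has $D[u]>F[u]$, some user $w$ has $D[w]<F[w]\le F[u]$.

Such a distribution exists, and the numbers $F[u]$ are unique [8].

A *deterministic mechanism* maps each reported profile to a matching contained in the reported edge set. It is *truthful* if no user can obtain an outcome she strictly prefers by changing her own report.

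**Definition 2.** A *universally truthful mechanism* is a probability distribution, independent of the reports, over truthful deterministic mechanisms. We call the random choice the *seed*. The mechanism is *$\alpha$-fair* if $\Pr[u\text{ is matched}]\ge F[u]/\alpha$ for every dichotomous profile and every user $u$.

**Problem 1.** Design an efficient universally truthful mechanism that is $\alpha$-fair for the smallest possible $\alpha$.

Our lower bounds use only dichotomous reports. Our main mechanism is truthful on all profiles.

## 3 Fairness and truthfulness

### 3.1 Ordinal fairness

We need only one property of maxmin-fair distributions, and it also makes sense for rankings. For a fractional matching $x$ and a job $v\in\Gamma(u)$, write
$$X_u(v)=\sum_{v'\succeq_u v}x_{uv'}$$
for the probability that $u$ gets a job at least as good as $v$.

**Definition 3 (Ordinal fairness, cf. [11]).** A fractional matching $x$ is *ordinally fair* if $x_{uv}>0$ implies $X_u(v)\le X_w(v)$ for every user $w$ with $v\in\Gamma(w)$.

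**Lemma 1.** *On a dichotomous profile, the edge probabilities of any maxmin-fair distribution are ordinally fair. On a profile of strict rankings, the probabilistic serial assignment is ordinally fair.*

*Proof.* In the first case $X_u(v)=F[u]$. Suppose that $x_{uv}>0$, $v\in\Gamma(w)$ and $F[w]<F[u]$. Moving a small amount from $x_{uv}$ to $x_{wv}$ gives a fractional matching that helps $w$ and hurts only $u$. This contradicts Definition 1.

In the probabilistic serial rule [5], each user consumes her best remaining acceptable job at unit speed during the time interval $[0,1)$. Let $\tau$ be the time at which $v$ runs out, or $1$ if it never does. Every $w$ who accepts $v$ has $X_w(v)\ge\tau$, with equality if she consumes some of $v$. ∎

Fix an ordinally fair $x$. Define the *deadline* $\tau_v$ of a job $v$ as the common value of $X_u(v)$ over the users with $x_{uv}>0$, or as $0$ if there are none. Then
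$$X_u(v)\ge\tau_v\quad\text{for all }v\in\Gamma(u),\qquad\text{with equality if }x_{uv}>0. \tag{1}$$

For each user $u$, list her acceptable jobs from best to worst. Give them consecutive half-open intervals of lengths $x_{uv}$, starting at $0$. Let $\sigma_u(t)$ be the job whose interval contains $t$, if there is one.

**Lemma 2.** *If $\sigma_u(t)=v$, then $t<\tau_v$. If $v\in\Gamma(u)$ and $t<\tau_v$, then $\sigma_u(t)$ is defined and $\sigma_u(t)\succeq_u v$.*

*Proof.* The intervals of the jobs $v'\succeq_u v$ cover exactly $[0,X_u(v))$. Both claims now follow from (1). ∎

### 3.2 Menus

Fix a truthful deterministic mechanism and the reports of all users other than $u$. The *menu* of $u$ is the set $M$ of jobs $v$ such that she is matched when she reports $\{v\}$.

**Lemma 3.** *With a dichotomous report $T$, user $u$ is matched if and only if $T\cap M\ne\emptyset$.*

*Proof.* If some report gives her the job $v$, then she is matched under every report that contains $v$, since otherwise she could gain by lying. Apply this to the reports $T$ and $\{v\}$, in both directions. ∎

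Maxmin-fair probabilities cannot always be generated by a random menu. This gives the following result, proved in Appendix A.

**Theorem 1.** *If $n\ge10$ and $|R|\ge8$, no universally truthful mechanism is $1$-fair.*

## 4 A near-linear-time mechanism with polylogarithmic loss

Throughout this section, let
$$b=\lceil\log_2n\rceil,\qquad \kappa=b+2,\qquad k=4\kappa,\qquad \alpha_n=8bk=32\,b(b+2).$$

**Theorem 2.** *Algorithm 1 is universally truthful and runs in time $O(|E|+|R|+n\log n)$. For every profile, every ordinally fair $x$, every user $u$ and every $v\in\Gamma(u)$,*
$$\Pr[u\text{ gets a job }v'\succeq_u v]\ \ge\ X_u(v)/\alpha_n .$$
*In particular, the mechanism is $\alpha_n$-fair, where $\alpha_n=O(\log^2n)$.*

### 4.1 Overview of our techniques

1. A random half of the users, the *witnesses*, serve only to measure demand. We simulate a serial dictatorship in which each job can hold $\kappa$ witnesses. The other users, the *candidates*, point to jobs without occupying them. With constant probability, every job stays open until its deadline and attracts at most $k$ candidates. The algorithm never computes the deadlines.
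2. We give each candidate one of $2bk$ colours. Her colour does not depend on her own report, yet candidates pointing to the same job get different colours, provided there are at most $k+1$ of them.
3. We serve one colour class, chosen at random.

> **Algorithm 1.**
>
> **Seed.** Each user $u$ gets a uniform arrival time $r_u\in[0,1)$ and a fair coin that makes her a witness or a candidate. A colour $c^*\in\mathbb Z_2\times\mathbb Z_b\times\mathbb Z_k$ is drawn uniformly. All choices are independent.
>
> **Step 1.** Every job starts with load $0$ and is *open* while its load is below $\kappa$. Process the users in order of arrival. Among her most preferred open acceptable jobs, user $u$ *points to* one of least load, with ties broken by the order on $R$. Call it $a(u)$, and put $a(u)=\bot$ if she accepts no open job. If $u$ is a witness and $a(u)\neq\bot$, increase the load of $a(u)$ by one.
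>
> **Step 2.** For each $v\in R$, let $C_v$ be the set of candidates pointing to $v$. Compute the colour $\operatorname{col}(u)$ of each candidate by formula (2) below.
>
> **Step 3.** Call a candidate $u$ *active* if $\operatorname{col}(u)=c^*$ and $|C_v\setminus\{u\}|\le k$ for all $v\in R$. Match each active candidate $u$ with $a(u)\ne\bot$ to $a(u)$.

Only the relative order of the arrival times is used, so a random permutation suffices in an implementation.

### 4.2 Step 1: Spreading the demand

Fix an ordinally fair $x$, with its deadlines $\tau_v$ and maps $\sigma_w$. The next two lemmas apply to Step 1 run on any fixed subset of the users. Let $\ell_v(t)$ be the load of $v$ just before time $t$, and put $\ell_v^*=\ell_v(\tau_v)$.

**Lemma 4.** *With probability at least $3/4$, we have $\ell_v^*<\kappa$ for all jobs $v$.*

*Proof.* For integers $h\geq0$, let $T_h=\mathbb E\sum_v(\ell_v^*-h)^+$. Then $T_0\le n/2$, and for $h\ge1$,
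$$T_{h-1}-T_h=\sum_v\Pr[\ell_v^*\ge h].$$

Fix $1\le h<\kappa$. The sum $\sum_v(\ell_v^*-h)^+$ counts the witnesses $w$ who point to a job $v$ with $r_w<\tau_v$ and $\ell_v(r_w)\ge h$. For such a witness, Lemma 2 shows that $v'=\sigma_w(r_w)$ is defined and $v'\succeq_w v$. If $v'$ is closed when she arrives, its load is $\kappa$. Otherwise it is one of her most preferred open jobs, so its load is at least that of $v$. In both cases $\ell_{v'}(r_w)\ge h$.

Let $\ell^{-w}$ denote the loads in the process without $w$. They are independent of her coin and her arrival time, and they agree with the true loads until she arrives. Therefore
$$T_h\le\sum_w\int\tfrac12\Pr\big[\ell^{-w}_{\sigma_w(t)}(t)\ge h\big]\,dt,$$
where each integral is over the domain of $\sigma_w$.

With probability $1/2$, independently of $\ell^{-w}$, user $w$ is a candidate, and then $\ell=\ell^{-w}$ at all times. Also $t<\tau_{\sigma_w(t)}$ by Lemma 2, and loads never decrease. So the integrand is at most $\Pr[\ell^*_{\sigma_w(t)}\ge h]$. Since $\sigma_w(t)=v$ on an interval of length $x_{wv}$,
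$$T_h\le\sum_v\Big(\sum_wx_{wv}\Big)\Pr[\ell_v^*\ge h]\le T_{h-1}-T_h .$$

Thus $T_h\le T_{h-1}/2$. The expected number of jobs with $\ell_v^*=\kappa$ is $T_{\kappa-1}\le n2^{-\kappa}\le1/4$. ∎

**Lemma 5.** *With probability at least $3/4$, we have $|C_v|\le k$ for all jobs $v$.*

*Proof.* Fix the arrival times. A user's pointer depends only on the coins of earlier users, so we may toss her coin after she points. Prepare $n$ independent infinite sequences of fair coins. Assign the $i$th sequence to the $i$th distinct job that is pointed to, and let the users pointing to that job read their coins from it in order. Users pointing to $\bot$ toss separate coins.

Suppose that $4\kappa+1$ candidates point to $v$. When the last of them arrives, $v$ is open, so at most $\kappa-1$ witnesses have pointed to it. Hence more than $4\kappa$ of the first $5\kappa$ coins in its sequence say "candidate". By Hoeffding's inequality, a given sequence has this property with probability at most
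$$\exp\big(-2(3\kappa/2)^2/(5\kappa)\big)=e^{-0.9\kappa}\le2^{-\kappa}.$$
A union bound over the $n$ sequences finishes the proof. ∎

### 4.3 Step 2: Colouring each candidate without her report

We combine the parity of a permutation with the checksums of Tenengolts's single-deletion code [16]. Pratt, Wagon, Wiener and Zielinski [14] used this combination in a hat-guessing game. Lemma 6 is essentially their device, and we include a full proof.

For users $y<y'$, let $\delta(y,y')\in\{0,\dots,b-1\}$ be the position of the most significant bit in which they differ. If $y<y'<y''$, then $y'$ has a $1$ in position $\delta(y,y')$ and a $0$ in position $\delta(y',y'')$. So these two positions are different, and $\delta(y,y'')$ is the larger one.

The *gap word* of a set $S=\{y_1<\dots<y_d\}$ is $g_1\cdots g_{d-1}$, where $g_i=\delta(y_i,y_{i+1})$. Consecutive letters of this word differ. Its *descent string* is $e_1\cdots e_{d-2}$, where $e_i=1$ if $g_i>g_{i+1}$ and $e_i=0$ otherwise. Define the checksum
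$$\chi(S)=\Big(\sum_ig_i \bmod b,\ \ \sum_i i\,e_i\bmod k\Big)\in\mathbb Z_b\times\mathbb Z_k,$$
where empty sums are zero.

**Lemma 6.** *If $d\le k+1$ and $j\ge i+2$, then $\chi(S\setminus\{y_i\})\ne\chi(S\setminus\{y_j\})$.*

*Proof.* Removing an interior element of $S$ replaces its two adjacent gaps by their maximum. Removing an end element deletes an end gap. So removing $y_i$ deletes one letter of the gap word, at a position $p\in\{i-1,i\}$. Removing $y_j$ deletes one at a position $p'\in\{j-1,j\}$, and $p<p'$.

Deleting an interior letter replaces its two adjacent descent bits by a single bit. If the two bits agree, the new bit equals both, by transitivity. If they disagree, it equals one of them. Deleting an end letter deletes an end bit. So the two removals each delete one bit of the descent string, at positions $t\in\{p-1,p\}$ and $t'\in\{p'-1,p'\}$ respectively. These satisfy
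$$1\le t\le p\le p'-1\le t'\le d-2 .$$

Deleting bit $t$ lowers $\sum_m m\,e_m$ by
$$\Delta_t=t\,e_t+\sum_{m>t}e_m\in\{0,\dots,d-2\}.$$
Suppose the two checksums agree. Since $d-2<k$, we get $\Delta_t=\Delta_{t'}$. On the other hand,
$$\Delta_t-\Delta_{t'}=\begin{cases}t\,e_t+\sum_{t<m\le t'}e_m&\text{if }e_{t'}=0,\\[2pt]-t(1-e_t)-\sum_{t<m\le t'}(1-e_m)&\text{if }e_{t'}=1.\end{cases}$$
In either case it follows that $e_t=\dots=e_{t'}$.

In particular $e_p=\dots=e_{p'-1}$, so the sequence $g_p,\dots,g_{p'}$ is strictly monotone. Hence $g_p\not\equiv g_{p'}\pmod b$. The first components of the two checksums therefore differ, a contradiction. ∎

A candidate's colour must be computed without knowing which set $C_v$ she belongs to. We therefore add up the checksums of all these sets, and use a single permutation of all candidates.

For a candidate $u$, list $u$ first and then the other candidates, sorted by pointer (with $\bot$ last) and then by name. Let $\operatorname{par}(u)\in\mathbb Z_2$ be the parity of the number of inversions of names in this list. Set
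$$\operatorname{col}(u)=\Big(\operatorname{par}(u),\ \sum_{v\in R}\chi(C_v\setminus\{u\})\Big). \tag{2}$$

**Lemma 7.** *Given the set of candidates, $\operatorname{col}(u)$ depends only on the pointers of the other candidates. If $|C_v|\le k+1$, the members of $C_v$ have distinct colours.*

*Proof.* The first claim is immediate from (2). For the second, let $u\ne u'$ belong to $C_v$.

If they are consecutive in $C_v$, their two lists differ by the transposition of $u$ and $u'$. Hence $\operatorname{par}(u)\ne\operatorname{par}(u')$.

Otherwise, subtract their two sums in (2). All jobs other than $v$ cancel, which leaves $\chi(C_v\setminus\{u\})-\chi(C_v\setminus\{u'\})$. This is non-zero by Lemma 6. ∎

### 4.4 Step 3: Serving one colour class

*Proof of Theorem 2.*

**Feasibility.** Suppose two active candidates point to the same job $v$. Then $|C_v|\le k+1$ and both have colour $c^*$, which contradicts Lemma 7. So the output is a matching.

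**Truthfulness.** Fix the seed. A witness is unmatched whatever she reports. A candidate's report affects no load and no other user's pointer. It therefore affects neither the set of jobs open at her arrival nor, by Lemma 7, whether she is active. If she is inactive, she gets nothing. If she is active, every report gives her an open job or nothing, and the true report gives her a best such outcome.

**Fairness.** We may assume $X_u(v)>0$. Let $v^*$ be a least preferred job among those with $v^*\succeq_uv$ and $x_{uv^*}>0$. By (1),
$$\tau_{v^*}=X_u(v^*)=X_u(v).$$

Run Step 1 on $U\setminus\{u\}$. With probability at least $1/2$, the conclusions of Lemmas 4 and 5 both hold. Independently, with probability $X_u(v)/2$, user $u$ is a candidate and $r_u<\tau_{v^*}$.

Suppose all of this happens. Since $u$ is a candidate, her presence changes nothing in Step 1 for the others. So $v^*$ is open when she arrives, and $a(u)\succeq_uv^*\succeq_uv$. Moreover, $|C_{v'}\setminus\{u\}|\le k$ for every job $v'$. She is then active if and only if $c^*=\operatorname{col}(u)$, which has conditional probability $1/(2bk)$. Altogether,
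$$\Pr[u\text{ gets a job }v'\succeq_u v]\ge\frac12\cdot\frac{X_u(v)}2\cdot\frac1{2bk}=\frac{X_u(v)}{\alpha_n}.$$
By Lemma 1, this implies that the mechanism is $\alpha_n$-fair.

**Running time.** Step 1 scans each preference list once. In Step 2, sort all candidates by pointer and name, and compute the parity of this list and the sum $\sum_v\chi(C_v)$ once. Moving the $i$th candidate to the front changes the parity by $i-1$. For $u\in C_v$ with $|C_v|\le k+1$, the sum in (2) is obtained in time $O(k)$ by replacing one term. Members of larger sets are inactive and can be skipped. The total is $O(|E|+|R|+n\log n)$. ∎

## 5 Fairness and stability

In Algorithm 1, one new applicant can change the colours of users with whom she shares no job. We now show that some instability is necessary to improve on random priority. All profiles in this section are dichotomous.

An *arrival sequence for $u$* is a sequence of profiles in which, at each step, one absent user other than $u$ submits a non-empty report.

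**Definition 4.** The *volatility* of a mechanism is the maximum, over users $u$ and arrival sequences for $u$, of the expected number of steps at which $u$ switches between matched and unmatched. The same seed is used throughout the sequence. A mechanism is *population-monotone* if, for every seed, such a step never takes $u$ from unmatched to matched.

A population-monotone mechanism has volatility at most $1$.

**Theorem 3.** *Let $n\ge4$ and $|R|\ge n$.*

*(a) Every universally truthful $\alpha$-fair mechanism has volatility at least $\lfloor n/4\rfloor/(8\alpha^2)-1$.*

*(b) For every $\alpha\ge\alpha_n$, some universally truthful $\alpha$-fair mechanism has volatility at most $n\alpha_n^2/\alpha^2=O(n\log^4n/\alpha^2)$.*

*Proof.* (a) Put $s=\lfloor n/4\rfloor$. Fix a hub job $z$ and $2s$ other jobs, which we call ordinary. A user *requests* an ordinary job $a$ by reporting $\{z,a\}$. We write $Q+(w,a)$ for the profile obtained from $Q$ when the absent user $w$ requests $a$.

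We construct random profiles $Q_0,\dots,Q_s$, independently of the seed. In $Q_0$, exactly $s$ ordinary jobs are requested, by two users each, and everybody else is absent. We choose $Q_0$ uniformly among such profiles. We obtain $Q_{i+1}$ from $Q_i$ by letting a uniformly random absent user request a uniformly random unrequested ordinary job. Finally, let $u$ be a uniformly random user who is absent from $Q_s$.

For a user $w$ absent from $Q$, let $A(Q,w)$ be the indicator that $z$ is in her menu. Define
$$p_i=\Pr[A(Q_i,u)=1],\qquad q_i=\Pr[A(Q_i,u)\ne A(Q_{i+1},u)].$$
If $u$ joins $Q_i$ with the report $\{z\}$, some distribution matches every non-absent user with probability at least $1/2$. Definition 1 then gives $F[u]\ge1/2$, so $p_i\ge1/(2\alpha)$.

Fix $i<s$ and write $Q_{i+1}=Q_i+(u',a)$. Given the seed and $Q_i$, the pair $(u,u')$ is a uniform ordered pair of distinct absent users, and $a$ is independent of it. There are $m\ge s+1$ absent users. If a fraction $f$ of them have $z$ in their menus, then both $u$ and $u'$ do with probability
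$$f^2-\frac{f(1-f)}{m-1}\ge f^2-\frac1s .$$
By Jensen's inequality, $\Pr[A(Q_i,u)=A(Q_i,u')=1]\ge p_i^2-1/s$. Since $u$ and $u'$ play symmetric roles, a union bound gives
$$\Pr\big[A(Q_i+(u',a),u)=A(Q_i+(u,a),u')=1\big]\ge p_i^2-\frac1s-2q_i. \tag{3}$$

Now consider the profile $P=Q_i+(u,a)+(u',a)$. It contains $s+1$ pairs of users who request a common job. The event in (3) says that, in $P$, both members of the pair $\{u,u'\}$ have $z$ in their menus. By Lemma 3, both members of any such pair are matched, so one of them receives $z$. Hence at most one pair in $P$ has this property.

Given the seed and $P$, the pair $\{u,u'\}$ is uniform among the $s+1$ pairs. So the left side of (3) is at most $1/(s+1)$, and
$$q_i\ge\frac1{8\alpha^2}-\frac1s .$$

Sum this over $i=0,\dots,s-1$. When $u$ reports $\{z\}$, her expected number of switches along the random sequence is at least $s/(8\alpha^2)-1$. Some fixed choice of the user and the sequence attains at least this value.

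(b) As part of the seed, keep each user independently with probability $p=\alpha_n/\alpha$. Treat the others as absent and run Algorithm 1. This mechanism is universally truthful.

The restriction of an ordinally fair $x$ to the kept users is ordinally fair. So Theorem 2 matches $u$ with probability at least $pF[u]/\alpha_n=F[u]/\alpha$. An arrival can affect $u$ only if both she and the newcomer are kept. The volatility is therefore at most $np^2$. ∎

In Appendix B we prove the following.

**Lemma 8.** *Random priority is universally truthful, population-monotone and $4\sqrt n$-fair.*

Combining this with Theorem 3(a), we obtain:

**Corollary 1.** *For $n\ge4$ and $|R|\ge n$, the best fairness factor of a universally truthful, population-monotone mechanism lies between $\frac14\sqrt{\lfloor n/4\rfloor}$ and $4\sqrt n$.*

## 6 On transparency and practical deployment

The seed of Algorithm 1 consists of a permutation, $n$ bits and one colour. It can be drawn and published before anybody applies. Afterwards, each candidate can compute from the other reports whether she was active and which jobs were open to her. This certifies that no other report would have served her better.

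The price is waste, since witnesses and inactive candidates go unmatched even when jobs are free. The waste can be made rare. Random priority always returns a maximum matching, because the matchable sets of users form a matroid. Running it with probability $1-\varepsilon$, and Algorithm 1 otherwise, gives the following.

**Corollary 2.** *For dichotomous profiles and every $\varepsilon\in(0,1)$, there is a polynomial-time universally truthful mechanism that is $(\alpha_n/\varepsilon)$-fair and returns a maximum matching with probability at least $1-\varepsilon$. Each user also keeps at least $1-\varepsilon$ times her probability under random priority.*

We have not optimized constants. The bound $\alpha_n$ drops below $4\sqrt n$ only when $n$ is in the tens of millions, so Theorem 2 should be read as an asymptotic result.

## 7 Related work

Bogomolnaia and Moulin introduced the probabilistic serial rule [5] and the egalitarian solution for dichotomous preferences [6]. García-Soriano and Bonchi [8] placed the latter in a general framework, gave a scalable algorithm for it, and discussed its transparent deployment. Ordinal fairness comes from the axiomatization of the probabilistic serial rule by Hashimoto et al. [11].

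Earlier universally truthful mechanisms pursue other goals. Babaioff, Ezra and Feige [4] obtain efficiency and ex-ante envy-freeness for matroid rank valuations. With unit demands their mechanism is random priority, so Example 1 applies to it. Krysta et al. [13] approximate the size of the matching. Filos-Ratsikas, Frederiksen and Zhang [7] study the total cardinal welfare of random priority, rather than guarantees for individuals. Pycia and Ünver [15] ask when a random mechanism decomposes exactly into deterministic mechanisms with the same properties. Problem 1 is an approximate version of that question.

The closest per-user guarantee we know of is due to Abebe et al. [1], who approximate the Nash bargaining solution for cardinal utilities within $2^{O(\sqrt{\log n})}$. Their mechanism is truthful in expectation. On dichotomous profiles, the maxmin-fair lottery already meets that weaker requirement with no loss.

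Several of our tools have precedents. Setting aside a random sample of the participants is standard in auction design [9]. The halving argument in Lemma 4 adapts the analysis of greedy load balancing by Azar, Naor and Rom [3]. The deferred coins in Lemma 5 are in the spirit of Korula and Pál [12]. Aggarwal et al. [2] connected hat-guessing games with truthful auctions. In the game of Pratt et al. [14], which supplies the device behind Lemma 6, the players wear distinct hats and all try to guess their own. In ours, many players may point to the same job, and those who do must announce different colours, at all jobs simultaneously.

## 8 Conclusions

Requiring truthfulness for every seed rules out exact maxmin-fairness. For population-monotone mechanisms it costs some individual a factor $\Theta(\sqrt n)$. Without monotonicity the cost falls to $O(\log^2n)$ for every individual, and the guarantee extends to ranked preferences.

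We leave three questions open. Is a constant factor possible? For unrestricted universally truthful mechanisms we have only excluded the factor $1$. Can a polylogarithmic factor be achieved while returning a maximum matching for every seed? Do similar guarantees hold when both sides of the graph report preferences, or for general matroid problems?

## References

1. R. Abebe, R. Cole, V. Gkatzelis, J. D. Hartline. A truthful cardinal mechanism for one-sided matching. SODA 2020. arXiv:1903.07797.
2. G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, M. Sudan. Derandomization of auctions. STOC 2005.
3. Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *J. Algorithms* 18, 1995.
4. M. Babaioff, T. Ezra, U. Feige. Fair and truthful mechanisms for dichotomous valuations. AAAI 2021. arXiv:2002.10704.
5. A. Bogomolnaia, H. Moulin. A new solution to the random assignment problem. *J. Economic Theory* 100, 2001.
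6. A. Bogomolnaia, H. Moulin. Random matching under dichotomous preferences. *Econometrica* 72, 2004.
7. A. Filos-Ratsikas, S. K. S. Frederiksen, J. Zhang. Social welfare in one-sided matchings: Random priority and beyond. arXiv:1403.1508.
8. D. García-Soriano, F. Bonchi. Fair-by-design matching. *Data Mining and Knowledge Discovery* 34, 2020. arXiv:1802.02562.
9. A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, A. Wright. Competitive auctions. *Games and Economic Behavior* 55, 2006.
10. D. Halpern, A. D. Procaccia, A. Psomas, N. Shah. Fair division with binary valuations: One rule to rule them all. WINE 2020.
11. T. Hashimoto, D. Hirata, O. Kesten, M. Kurino, M. U. Ünver. Two axiomatic approaches to the probabilistic serial mechanism. *Theoretical Economics* 9, 2014.
12. N. Korula, M. Pál. Algorithms for secretary problems on graphs and hypergraphs. ICALP 2009.
13. P. Krysta, D. Manlove, B. Rastegari, J. Zhang. Size versus truthfulness in the house allocation problem. arXiv:1404.5245.
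14. R. Pratt, S. Wagon, M. Wiener, P. Zielinski. Too many hats. arXiv:1810.08263.
15. M. Pycia, M. U. Ünver. Decomposing random mechanisms. *J. Mathematical Economics* 61, 2015.
16. G. Tenengolts. Nonbinary codes, correcting single deletion or insertion. *IEEE Trans. Information Theory* 30, 1984.

## Appendix A. Proofs for Section 3: fairness and truthfulness

*Proof of Theorem 1.* Take jobs $a,a',v_1,\dots,v_6$. Three users accept $\{a,a'\}$, and for each $i$ one user $w_i$ accepts $\{v_i\}$. We vary the report $T$ of a tenth user $u$. Any further users are absent.

The table describes the connected component of $u$, for $i\ne j$. In each row, the listed share of $u$ extends to a fractional matching that uses all $J$ jobs of the component and gives each of its $N$ users exactly $J/N$.

| $T$ | $N$ | $J$ | share of $u$ | $J/N$ |
|---|---|---|---|---|
| $\{a\}$ | 4 | 2 | $\frac12a$ | $1/2$ |
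| $\{v_i\}$ | 2 | 1 | $\frac12v_i$ | $1/2$ |
| $\{a,v_i\}$ | 5 | 3 | $\frac15a+\frac25v_i$ | $3/5$ |
| $\{v_i,v_j\}$ | 3 | 2 | $\frac13v_i+\frac13v_j$ | $2/3$ |
| $\{a,v_i,v_j\}$ | 6 | 4 | $\frac13v_i+\frac13v_j$ | $2/3$ |

Compare $F$ with the distribution that uses this fractional matching on the component and agrees with $F$ elsewhere. Definition 1 shows that $F$ gives every user of the component at least $J/N$. Their probabilities sum to at most $J$, so $F[u]=J/N$.

A $1$-fair mechanism gives every user at least her maxmin-fair probability. By Definition 1 again, it gives every user exactly that probability.

Let $M$ be the random menu of $u$. By Lemma 3, $\Pr[M\cap T\ne\emptyset]$ is given by the last column of the table. Let $B_i$ be the event that $a\in M$ and $v_i\notin M$. Then
$$\Pr[B_i]=\tfrac35-\tfrac12=\tfrac1{10},\qquad \Pr[B_i\cap B_j]=\tfrac23-\tfrac23=0\quad(i\neq j).$$
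Hence $\frac12=\Pr[a\in M]\ge\Pr[B_1\cup\dots\cup B_6]=\frac6{10}$, a contradiction. ∎

*Remark (additive valuations).* For additive $0/1$ valuations, Halpern et al. [10] implement the fractional maximum Nash welfare allocation as a lottery over integral maximum Nash welfare allocations. Babaioff et al. [4, Section 1.2.2] note that it is not known whether this mechanism is universally truthful. The example above shows that no such implementation is.

Indeed, by the inequality of arithmetic and geometric means, the fractional optimum gives $u$ the utility $J/N$ in each row. An integral optimum gives her no job outside $T$, because every job is wanted by someone else. It also gives her at most one job in $T$: otherwise she would hold some $v_i$, and passing it to $w_i$ would increase the number of users with positive utility. So the proof of Lemma 3 applies to the reports in the table, and the same contradiction follows.

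## Appendix B. Proofs for Section 5: fairness and stability

*Proof of Lemma 8.* Fix the priority order, and let $S$ be the set of users accepted before $u$. This set does not depend on her report. If some report gives her a truly acceptable job, then $S\cup\{u\}$ is matchable in the true graph, so the true report gets her matched too. This proves universal truthfulness.

User $u$ is accepted exactly when she is not spanned by the earlier users in the matroid of matchable sets. An arrival can only enlarge that span. This proves population monotonicity.

For fairness, generate the order by independent uniform times $r_w\in[0,1)$. Let $x$ be the edge probabilities of a maxmin-fair distribution, with deadlines $\tau$. Suppose $\lambda=F[u]>0$, and fix a job $v$ with $x_{uv}>0$.

Call a user $w$ *high* if $F[w]\ge\lambda$, and call a job $v'$ *high* if $\tau_{v'}\ge\lambda$. All other users and jobs are *low*. By (1), low users accept only low jobs, and $x$ assigns high users only to high jobs. In particular, $v$ is high.

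Put $\varepsilon=1/(2\sqrt n)$, and call $w$ *early* if $r_w<\varepsilon\lambda$. For the analysis, let each high user $w\ne u$ independently pick a job $v'$ with probability $x_{wv'}/F[w]$. She is early and picks $v'$ with probability at most $\varepsilon x_{wv'}$. So the probability that some early high user other than $u$ picks $v$, or that two such users pick the same job, is at most
$$\varepsilon+\frac{\varepsilon^2}2\sum_{v'}\Big(\sum_wx_{wv'}\Big)^2\le\varepsilon+\frac{\varepsilon^2n}2\le\frac1{2\sqrt2}+\frac18<\frac12 .$$

Suppose that neither event occurs and that $u$ is early. Then all users of $S$ are early. Its low users can be matched to low jobs, its high users to their picks, and $u$ to $v$. So $u$ is accepted. Since $r_u$ is independent of the two events, she is matched with probability at least $\varepsilon\lambda/2=F[u]/(4\sqrt n)$. ∎
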